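# Nearly Tight Learning Bounds for Adaptation among Randomly Drawn Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for domain adaptation usually charge for the distance between source and target, and they say little when that distance is large. We study binary classification when $N$ source domains and a target domain are drawn independently from an unknown distribution over domains, which may be far apart. For every class of finite VC dimension $d$, and for arbitrary source and target sample sizes, we determine up to a logarithmic factor the minimax expected target risk in excess of that of the best single hypothesis. With $N\ge d$ sufficiently large source samples, the rate is $\sqrt{d/N}$ without target labels, $d/N$ with one target label, and $d/(N\sqrt m)$ with $m$ target labels. Sources and target labels therefore multiply each other's value. For sources of equal size and at least one target label, we also give nearly matching bounds relative to the best hypothesis for the target itself. Finally, we exhibit a class on which every fixed convex combination of exact source risks and empirical target risk misses the multiplicative gain in the worst case.

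## 1 Introduction

A classifier for a new domain is often built from a few labeled examples of that domain and many examples of related ones. A sentiment classifier for a new product category can draw on reviews from other categories, and a recognizer for a new speaker can draw on recordings of other speakers. The basic quantitative question is how much each source is worth.

Blitzer, Crammer, Kulesza, Pereira and Wortman [7] addressed this question for algorithms that minimize a convex combination of empirical risks. Their bound balances the size of the source against its distance from the target, and it predicts a phase transition: past a certain number of target examples, the source should be ignored. Their sentiment experiments also show the limits of the approach. The estimated distances can exceed $1/2$, so the bound can describe the shape of the error curves but not their height. The domains are easy to tell apart, although one classifier is expected to do well on all of them.

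We use a different feature of such applications: the target is one more domain of the same kind as the sources. Following Baxter [3], we assume that all domains are drawn independently from one distribution, and we compare the learner with the best single hypothesis for that distribution. Our main result states that, at accuracy $r$ and with $m$ target labels, a source of $m_j$ examples is worth

$$\min\Big\{m_j,\ 1+m+\frac{\sqrt m}{r}\Big\}$$

examples. Excess risk of order $r$ is attainable when these values, together with $m$, add up to about $d/r^2$, and not otherwise. This statement is tight up to a logarithmic factor. It extends to domains that are known to be close, and with one source the extension recovers the phase transition of [7] at the level of rates.

The value of a large source thus increases with the amount of target data. The first target label has an especially large effect: given large sources, it reduces the number of domains needed from $d/r^2$ to about $d/r$, with no assumption on the noise. A simple algorithm attains this. It trains on two halves of the sources separately and keeps the hypothesis that classifies the one target example correctly.

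To make full use of $m$ labels, we prove a PAC-Bayesian inequality with no additive variance term. It yields a multiple-source bound that has no distance term and holds for arbitrary fixed domains, on average over which of them is the target.

## 2 A Model of Adaptation with Many Domains

A *domain* is a distribution $D$ on $\mathcal X\times\{0,1\}$. The risk of a classifier $h$ is $\epsilon_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. An *environment* is a distribution $\Pi$ over domains.

The target $D_0$ and the sources $D_1,\dots,D_N$ are drawn independently from $\Pi$. Given the domains, the learner receives independent i.i.d. samples: $S_0$ of size $m\ge0$ from the target, and $S_j$ of size $m_j\ge1$ from source $j$. We write $\epsilon_j$ and $\hat\epsilon_j$ for the true and empirical risks on domain $j$.

Let $\mathcal H$ have VC dimension $1\le d<\infty$. To avoid measurability questions we take $\mathcal H$ to be countable, and we break ties by a fixed order. Define

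$$\bar\epsilon(h)=\mathbb E_{D\sim\Pi}\,\epsilon_D(h),\qquad \lambda=\inf_{h\in\mathcal H}\bar\epsilon(h).$$

As in [7], $\lambda$ is the risk of an ideal hypothesis shared by the domains. We do not assume that it is small. The *excess risk* of a learner with output $\hat h$ is $\mathbb E\,\epsilon_0(\hat h)-\lambda$, where the expectation is over the domains, the samples and the learner's randomness.

An environment has *spread* at most $\zeta\in(0,1]$ if, almost surely, $|\epsilon_D(h)-\bar\epsilon(h)|\le\zeta$ for all $h\in\mathcal H$. Every environment has spread at most $1$. By Lemma 1 of [7], the spread is small if all pairs of domains have small $\mathcal H\Delta\mathcal H$-distance and small combined ideal risk.

We measure complexity by covering numbers. An *$r$-cover* under a distribution $Q$ on $\mathcal X$ is a set $\mathcal H_0\subseteq\mathcal H$ such that each $h\in\mathcal H$ has some $g\in\mathcal H_0$ with $Q(h\ne g)\le r$. Let $L(r)$ be the least number $L\ge1$ such that every $Q$ admits an $r$-cover of size at most $e^L$. Haussler [17] showed that covers of size $e(d+1)(2e/r)^d$ exist, so

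$$L(r)\le 4d\ln(e/r)\qquad(0<r\le1).$$

Also $L(r)\le\max\{1,\ln|\mathcal H|\}$. For a probability vector $\alpha$ over the sources, put

$$\epsilon_\alpha=\sum_j\alpha_j\epsilon_j,\qquad \hat\epsilon_\alpha=\sum_j\alpha_j\hat\epsilon_j,\qquad V(\alpha)=\sum_j\frac{\alpha_j^2}{m_j},$$

and let $h_\alpha$ minimize $\hat\epsilon_\alpha$ over $\mathcal H$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

Our first result shows what one target example can do.

**Theorem 1** *Let $\alpha,\alpha'$ be weight vectors with disjoint supports. Given one labeled target example, output whichever of $h_\alpha,h_{\alpha'}$ classifies it correctly, tossing a fair coin if both or neither do. For every environment and every $r\in(0,1]$, the excess risk is at most*

$$6r+3\sqrt{L(r)\max\{V(\alpha),V(\alpha')\}}+7L(r)\max\{\|\alpha\|_\infty,\|\alpha'\|_\infty\}.$$

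The proof is in Appendix A. With $N\ge2d$ sources of size $n$, uniform weights on two halves, and $r=d/N$, the bound is

$$O\left(\frac{d\ln(N/d)}{N}+\sqrt{\frac{d\ln(N/d)}{Nn}}\right).$$

The fast rate in $N$ comes from a cancellation. Suppose the risks of the two hypotheses differ by about $\Delta$ on a typical domain. Then overfitting to the sampled domains costs about $\Delta\sqrt{d/N}$, and choosing between the hypotheses with one example gains about $\Delta^2/2$. The cost exceeds the gain by at most about $d/N$, whatever $\Delta$ is.

## 3 A Learning Bound with No Distance Term

We now show that $m$ target labels improve the $1/N$ term by a further factor of $\sqrt m$. Two lemmas are needed. The first describes how to adapt a prior to one domain, and the second converts a guarantee averaged over the sources into a guarantee for the target. The proofs for this section are in Appendix B.

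Start from a distribution $p_0$ on a finite set of hypotheses. Let $\ell_t(h)\in[0,1]$ be the loss of $h$ on the $t$-th of $m$ i.i.d. examples, and let $\epsilon(h)=\mathbb E\,\ell_t(h)$. Apply the update

$$p_t(h)=p_{t-1}(h)\left(1-\frac{\ell_t(h)-\langle p_{t-1},\ell_t\rangle}{2\sqrt m}\right),\qquad t=1,\dots,m, \tag{1}$$

and draw $\hat h$ from $p_m$. This is a centered form of the Prod update [10]. We use its last iterate.

**Lemma 1** *For every $m\ge1$ and $0<s\le\sqrt m/3$,*

$$\mathbb E\,\epsilon(\hat h)\ \le\ -\frac1s\ln\sum_hp_0(h)e^{-s\epsilon(h)}\ =\ \min_q\left\{\langle q,\epsilon\rangle+\frac{\mathrm{KL}(q\|p_0)}{s}\right\}.$$

The usual bound for the Gibbs posterior has an additional term $s/(8m)$; see, for example, [21]. That term is paid on every new domain, however many sources were used to learn the prior. Lemma 1 removes it.

Call a rule $\hat h_j$ *$m$-limited on source $j$* if it reads at most the first $m$ examples of $S_j$. It may read all of the other source samples.

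**Lemma 2** *Suppose each rule $\hat h_j$ is $m$-limited on source $j$. Draw $J\sim\alpha$ and run rule $J$ with the target sample in place of $S_J$. In every environment, the expected target risk of the output is $\sum_j\alpha_j\,\mathbb E\,\epsilon_j(\hat h_j)$.*

It therefore suffices to bound a weighted average of risks. This can be done with no assumption on the domains.

**Theorem 2** *Let $m\ge2$, let $m_j\ge m$ for all $j$, and fix a weight vector $\alpha$ and $r\in(0,1]$. There are randomized rules $\hat h_j$ with values in $\mathcal H$, each $m$-limited on source $j$, such that for all fixed domains $D_1,\dots,D_N$,*

$$\sum_j\alpha_j\,\mathbb E\,\epsilon_j(\hat h_j)\ \le\ \inf_{h\in\mathcal H}\epsilon_\alpha(h)+10r+\sqrt{L(r)V(\alpha)}+\frac{30L(r)\|\alpha\|_\infty}{\sqrt m}.$$

The square-root term corresponds to the estimation term in the multiple-source bound of [7]. The last term takes the place of their distance between the source mixture and the target. For uniform weights it is $30L(r)/(N\sqrt m)$. In that case Theorem 2 applies directly to the common experimental design in which each domain of a fixed collection serves in turn as the target.

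## 4 The Value of a Source

Let $\mathcal E$ be the minimax excess risk over environments of spread at most $\zeta$. The learner may know $\mathcal H$, $\zeta$ and the sample sizes, and may output any classifier. Taking $\zeta=1$ places no restriction on the environment. Define a cap and an effective sample size by

$$M(r)=\frac1{\zeta^2}+m+\frac{\sqrt m}{r},\qquad n_{\rm eff}(r)=m+\sum_{j=1}^N\min\{m_j,M(r)\}.$$

The function $r\,n_{\rm eff}(r)$ is continuous and nondecreasing, and $r^2n_{\rm eff}(r)=d$ has a unique positive solution $r_*$.

**Theorem 3** *Let $0<r\le1$.*

*(a) If $r^2n_{\rm eff}(r)\ge L(r)$, then $\mathcal E\le Cr$.*

*(b) If $r^2n_{\rm eff}(r)\le d$ and $r\le\zeta$, then $\mathcal E\ge cr$.*

*(c) With $\rho=\min\big\{1,\ r_*,\ \zeta+\sqrt{d/(m+\sum_jm_j)}\big\}$,*

$$c\rho\ \le\ \mathcal E\ \le\ C\rho\max\{1,L(\rho)/d\}\ \le\ 4C\rho\ln(e/\rho).$$

The proof is in Appendix C. When $\ln|\mathcal H|=O(d)$, the bounds match up to constants. The upper bounds use no unlabeled data, while the lower bounds hold even if the learner is given the input distribution of every domain.

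The learners for part (a) that use source data give source $j$ a weight proportional to $\min\{m_j,K\}$, where $K$ is one of the three terms of $M(r)$. Such capped weights are used as a heuristic in multi-task training [20]. The theorem identifies a cap that attains the minimax rate up to a logarithmic factor.

Three special cases help to interpret the result.

*One very large source.* Here $\rho$ is of order $\min\{\zeta,\sqrt{d/m}\}$. The source stops improving the rate at $m\approx d/\zeta^2$, which is the phase transition of [7].

*No target labels and $\zeta=1$.* Here $\rho=\min\{1,\sqrt{d/N}\}$, however large the sources are.

*Sources of equal size $n$, with $m\ge1$ and $\zeta=1$.* Here $\rho$ lies between $\frac14\min\{1,\rho_1\}$ and $\min\{1,\rho_1\}$, where

$$\rho_1=\sqrt{\frac d{m+Nn}}+\frac1{\sqrt m}\min\left\{\frac dN,\sqrt{\frac dN}\right\}. \tag{2}$$

In the last case we can also take the best hypothesis for the target as the benchmark, as [7] does. Let $\tau(\Pi)=\lambda-\mathbb E\inf_{h\in\mathcal H}\epsilon_0(h)$ be the average cost of sharing one hypothesis. It is zero whenever some hypothesis is optimal for all domains, even if their supports are disjoint.

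**Theorem 4** *Let all sources have size $n$, and let $m\ge1$ and $\tau\ge0$. Over environments with $\tau(\Pi)\le\tau$, the minimax value of $\mathbb E[\epsilon_0(\hat h)-\inf_{h\in\mathcal H}\epsilon_0(h)]$ lies between $cR$ and $CR\ln(e/R)$, where*

$$R=\min\big\{1,\ \sqrt{d/m},\ \tau+\rho_1\big\}.$$

The proof is in Appendix D. The bound of [7] charges both for the distance between domains and for the ideal hypothesis. With many randomly drawn sources, only the cost of sharing a hypothesis persists.

## 5 The Limits of a Single Convex Combination

Could the algorithm of [7] attain these rates with suitable weights? In the worst case it cannot, even with exact source risks.

**Theorem 5** *Let $\mathcal H$ be the indicators of subsets of $\mathbb N$ of size at most $d$, and let $N,m\ge1$. For every fixed probability vector $(\alpha_0,\dots,\alpha_N)$, there is an environment in which the minimizer of $\alpha_0\hat\epsilon_0+\sum_{j\ge1}\alpha_j\epsilon_j$ over $\mathcal H$ has excess risk at least*

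$$c\min\left\{1,\sqrt{\frac d{N+m}}\right\}.$$

The proof is in Appendix E. For fixed $d$, with $N=m$ and very large sources, this lower bound is of order $m^{-1/2}$. The minimax rate is $m^{-3/2}$ up to a logarithmic factor.

If the target has weight zero, its labels are wasted. If it has positive weight, its risk is the only noisy term in the objective, and the minimizer can spend all $d$ degrees of freedom fitting that noise. Lemma 2 avoids this by placing the target in the role of a randomly chosen source.

## 6 Related Work

The bounds of [7] were developed further by Ben-David et al. [4]. Mansour et al. [19] select source weights using a small target sample. Hanneke and Kpotufe [16] give minimax rates for one source in terms of transfer exponents, and their rate is the better of a source rate and a target rate. Chakraborty and Maity [11] study the cost of not knowing the biases of several sources. These results treat a fixed target and depend on how it relates to the sources. Ours average over the target and need no such relation.

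Randomly drawn domains were studied by Baxter [3] and, without target labels, by Blanchard et al. [6]. In the agnostic case, uniform convergence over domains gives a term of order $N^{-1/2}$. Rates of order $1/N$ are known under realizability-type assumptions [1, 15]. Baxter also bounds the average risk on the training tasks, and our treatment of the cap $K=m$ combines that kind of bound with Lemma 2. The cap $K=\zeta^{-2}$ corresponds to inverse-variance weighting in random-effects meta-analysis [12]. To our knowledge, the term $\sqrt m/r$ and the matching lower bound are new. For adversarially chosen domains, Dwork et al. [14] prove lower bounds on source data that persist until the target sample suffices by itself.

The closest statistical result is that of Riou et al. [21], who show that learning the prior of a Gibbs algorithm from $N$ tasks costs only $O(1/N)$. Their oracle inequality has a multiplicative constant on the comparator's excess risk and, without a Bernstein condition, an additive within-task term. It therefore does not give vanishing excess over $\lambda$ for fixed $m$.

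The idea that choosing between two candidates can cancel a variance term is known in online learning. Bhaskara et al. [5] obtain regret independent of the horizon by querying which of two actions will be better, and Di Gregorio et al. [13] treat noisy queries. Theorem 1 is a statistical relative of those results, with a labeled example in place of the comparison oracle. Similar negative quadratic terms underlie Audibert's star estimator [2] and fast rates with abstention [8]. Our proofs also use offset symmetrization [18] and the telescoping argument for progressive mixtures [9].

## 7 Conclusion

For independently drawn domains, we have determined up to a logarithmic factor how the minimax excess risk depends on the number of sources, their sizes, their spread and the number of target labels. Many sources can take the place of a small distance between domains, and their benefit multiplies with that of the target labels.

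Our bounds hold in expectation, and we have not determined the exact logarithmic factor for general VC classes. The learner of Theorem 1 needs only two calls to weighted empirical risk minimization, but the learner of Theorem 2 maintains a distribution over a cover. Whether its rate can be attained with polynomially many such calls remains open.

## A Proof of Theorem 1

We first record weighted versions of two standard deviation bounds.

**Lemma 3** *Let $Z_1,\dots,Z_n$ be independent, let $w$ be a probability vector, and let $\mathcal F$ be a countable class of functions with values in $[-B,B]$. Suppose that for all $z_1,\dots,z_n$, some subset of $\mathcal F$ of size at most $e^L$ covers $\mathcal F$ within $r$ in the distance $\sum_iw_i|f(z_i)-g(z_i)|$. Then*

*(a)* $\displaystyle\mathbb E\sup_f\sum_iw_i\big(\mathbb Ef(Z_i)-f(Z_i)\big)\le2r+3B\sqrt{L\textstyle\sum_iw_i^2}$;

*(b) if $B=1$,* $\displaystyle\mathbb E\sup_f\sum_iw_i\big(\mathbb Ef(Z_i)-f(Z_i)-\tfrac12\mathbb Ef(Z_i)^2\big)\le4r+7L\|w\|_\infty$.

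**Proof:** Let $\omega_i$ be independent uniform signs.

(a) Symmetrization bounds the left side by $2\,\mathbb E\sup_f\sum_iw_i\omega_if(Z_i)$. Given the $Z_i$, passing to the cover changes the supremum by at most $r$. The expected maximum over the cover is at most $B\sqrt{2L\sum_iw_i^2}$.

(b) Put $\phi(t)=t-t^2/4$. The $i$-th summand, without its weight, equals

$$\mathbb E\phi(f(Z_i))-\phi(f(Z_i))-\tfrac14\big(\mathbb Ef(Z_i)^2+f(Z_i)^2\big).$$

By Jensen's inequality we may replace the inner expectations by values at independent copies $Z_i'$. Swapping $Z_i$ and $Z_i'$ according to $\omega_i$ then bounds the left side by

$$2\,\mathbb E\sup_fY_f,\qquad Y_f=\sum_iw_i\big(\omega_i\phi(f(Z_i))-\tfrac14f(Z_i)^2\big).$$

Condition on the $Z_i$. The maps $t\mapsto\pm\phi(t)-t^2/4$ are 2-Lipschitz on $[-1,1]$, so passing to the cover costs at most $2r$. Since $|\phi(t)|\le\frac54|t|$ and $\cosh u\le e^{u^2/2}$, we have $\mathbb E_\omega e^{\theta Y_f}\le1$ for $\theta=8/(25\|w\|_\infty)$. The expected maximum over the cover is therefore at most $L/\theta$. The total is at most $4r+\frac{25}4L\|w\|_\infty$. ∎

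Fix the domains, and apply part (a) to the losses of hypotheses, giving each example of $S_j$ the weight $\alpha_j/m_j$. Since $\mathbb E\,\hat\epsilon_\alpha(h_\alpha)\le\inf_h\epsilon_\alpha(h)$, we obtain

$$\mathbb E\,\epsilon_\alpha(h_\alpha)\le\inf_h\epsilon_\alpha(h)+2r+3\sqrt{L(r)V(\alpha)}. \tag{3}$$

When the domains are drawn from $\Pi$, we also have

$$\mathbb E\inf_h\epsilon_\alpha(h)\le\lambda. \tag{4}$$

To prove the theorem, write $h=h_\alpha$ and $h'=h_{\alpha'}$, and let

$$\Delta(D)=\epsilon_D(h)-\epsilon_D(h'),\qquad v=\mathbb E_{D\sim\Pi}\Delta(D)^2.$$

If $\ell,\ell'$ are the two losses on the target example, the learner picks $h$ with probability $(1-\ell+\ell')/2$. Given $h$, $h'$ and $D_0$, this probability has mean $(1-\Delta(D_0))/2$. Since $D_0$ is independent of $(h,h')$,

$$\mathbb E\,\epsilon_0(\hat h)=\tfrac12\mathbb E\big[\bar\epsilon(h)-v/2\big]+\tfrac12\mathbb E\big[\bar\epsilon(h')-v/2\big]. \tag{5}$$

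The hypothesis $h'$ is independent of the domains in the support of $\alpha$, so $\mathbb E[\bar\epsilon(h')-\epsilon_\alpha(h')]=0$. Hence

$$\mathbb E\big[\bar\epsilon(h)-\epsilon_\alpha(h)-v/2\big]=\mathbb E\sum_j\alpha_j\Big(\mathbb E_\Pi\Delta-\Delta(D_j)-\tfrac12\mathbb E_\Pi\Delta^2\Big).$$

Condition on $h'$ and apply Lemma 3(b) to the variables $D_j$ with $\alpha_j>0$ and the functions $D\mapsto\epsilon_D(g)-\epsilon_D(h')$, $g\in\mathcal H$. The covering condition holds with $L=L(r)$, because

$$\sum_j\alpha_j|\epsilon_j(g)-\epsilon_j(g')|\le\sum_j\alpha_jD_j(g\ne g').$$

The last expectation is thus at most $4r+7L(r)\|\alpha\|_\infty$. Adding (3) and using (4),

$$\mathbb E\big[\bar\epsilon(h)-v/2\big]\le\lambda+6r+3\sqrt{L(r)V(\alpha)}+7L(r)\|\alpha\|_\infty.$$

The same argument applies to $h'$, and (5) completes the proof. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

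The update (1) preserves nonnegativity and total mass. For a distribution $p$ and $s>0$, define

$$\Phi_s(p)=-\frac1s\ln\sum_hp(h)e^{-s\epsilon(h)},\qquad \Phi_0(p)=\langle p,\epsilon\rangle.$$

We show that each update pays for a fixed decrease in $s$.

Fix $p$. Let $q_s(h)\propto p(h)e^{-s\epsilon(h)}$, and set

$$G(s)=\int_0^1\mathrm{Var}_{q_{us}}(\epsilon)\,du.$$

Since $\frac d{ds}\langle q_s,\epsilon\rangle=-\mathrm{Var}_{q_s}(\epsilon)$, we have

$$\langle p-q_s,\epsilon\rangle=sG(s),\qquad \mathrm{KL}(q_s\|p)+\mathrm{KL}(p\|q_s)=s^2G(s). \tag{6}$$

*The cost of decreasing $s$.* Differentiation and (6) give

$$0\le-\frac d{ds}\Phi_s(p)=\frac{\mathrm{KL}(q_s\|p)}{s^2}\le G(s).$$

Let $s\le s'\le s+\delta$ and $u\in[0,1]$. Since $\epsilon$ takes values in $[0,1]$, we have $q_{us'}\le e^\delta q_{us}$ pointwise. As $\mathrm{Var}_q(\epsilon)=\min_b\langle q,(\epsilon-b)^2\rangle$, it follows that $G(s')\le e^\delta G(s)$. Integrating, for all $s\ge0$,

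$$\Phi_s(p)\le\Phi_{s+\delta}(p)+\delta e^\delta G(s). \tag{7}$$

*The gain from one update.* Let $\gamma=1/(2\sqrt m)$, and let $p^+$ result from updating $p$ with a fresh loss vector $\ell$. For $s>0$,

$$\Phi_s(p^+)=\Phi_s(p)-\frac1s\ln(1+X),\qquad X=\gamma\langle p-q_s,\ell\rangle.$$

Here $|X|\le\gamma\,\mathrm{TV}(p,q_s)\le1/2$, so $-\ln(1+X)\le-X+X^2$. By (6), $\mathbb EX=\gamma sG(s)$. Pinsker's inequality, applied to both divergences in (6), gives $\mathrm{TV}(p,q_s)^2\le s^2G(s)/4$. Therefore

$$\mathbb E\,\Phi_s(p^+)\le\Phi_s(p)-\gamma\Big(1-\frac{\gamma s}4\Big)G(s). \tag{8}$$

For $s=0$, a direct calculation gives (8) with equality.

*Combining the two.* Take $\delta=1/(3\sqrt m)$ and $0\le s\le\sqrt m/3$. Then

$$\delta e^\delta\le\frac{e^{1/3}}{3\sqrt m}<\frac{23}{48\sqrt m}\le\gamma\Big(1-\frac{\gamma s}4\Big).$$

So (7) and (8) give $\mathbb E\,\Phi_s(p^+)\le\Phi_{s+\delta}(p)$. Apply this conditionally on $p_{t-1}$ with $s=(m-t)\delta$, for $t=1,\dots,m$. We get

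$$\mathbb E\,\epsilon(\hat h)=\mathbb E\,\Phi_0(p_m)\le\Phi_{\sqrt m/3}(p_0).$$

The inequality in the lemma follows because $\Phi_s$ is nonincreasing in $s$. The equality is the Gibbs variational formula. ∎

### B.2 Proof of Lemma 2

Fix $j$. The domain $D_0$ with its first $\min\{m,m_j\}$ examples has the same law as $D_j$ with its first $\min\{m,m_j\}$ examples. Both are independent of the other sources. Given $J=j$, the expected target risk is therefore $\mathbb E\,\epsilon_j(\hat h_j)$. ∎

### B.3 Proof of Theorem 2

We may discard sources of weight zero. Write $L=L(r)$, $V=V(\alpha)$ and $k=\lfloor m/2\rfloor$. Then $k\ge\sqrt{m/3}$, $m-k\ge m/2$ and $m_j-k\ge m_j/2$.

*The rules.* Let $Q$ put mass $\alpha_j/k$ on each of the first $k$ inputs of $S_j$, for every $j$. Let $\mathcal H_0$ be an $r$-cover under $Q$ of size at most $e^L$, chosen as a function of $Q$. Let $\tilde\epsilon_j$ be the empirical risk on the remaining $m_j-k$ examples of $S_j$. Set

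$$\eta=\min\left\{2\sqrt{\frac LV},\ \frac{\sqrt{m-k}}{3\|\alpha\|_\infty}\right\},\qquad \pi_j(h)\propto\exp\Big(-\eta\sum_{i<j}\alpha_i\tilde\epsilon_i(h)\Big)\quad(h\in\mathcal H_0).$$

Rule $j$ starts from $\pi_j$ and runs (1), with $m-k$ in place of $m$, on examples $k+1,\dots,m$ of $S_j$. It is $m$-limited on source $j$.

*Comparison with the cover.* Condition on the first $k$ examples of every source, which fixes $\mathcal H_0$. Let

$$W_j=\frac1{|\mathcal H_0|}\sum_{h\in\mathcal H_0}\exp\Big(-\eta\sum_{i\le j}\alpha_i\tilde\epsilon_i(h)\Big),\qquad W_0=1.$$

Write $\mathbb E_j$ for expectation conditional also on $S_1,\dots,S_{j-1}$. Jensen's inequality, Hoeffding's lemma, and Lemma 1 with $s=\eta\alpha_j$ give, in turn,

$$\begin{aligned}
\mathbb E_j\ln\frac{W_j}{W_{j-1}}
&\le\ln\sum_h\pi_j(h)\,\mathbb E_j\,e^{-\eta\alpha_j\tilde\epsilon_j(h)}\\
&\le\ln\sum_h\pi_j(h)e^{-\eta\alpha_j\epsilon_j(h)}+\frac{\eta^2\alpha_j^2}{4m_j}\\
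&\le-\eta\alpha_j\,\mathbb E_j\,\epsilon_j(\hat h_j)+\frac{\eta^2\alpha_j^2}{4m_j}.
\end{aligned}$$

Keeping one term of $W_N$ shows that $\mathbb E\ln W_N\ge-L-\eta\min_{\mathcal H_0}\epsilon_\alpha$. Summing over $j$ and removing the conditioning,

$$\sum_j\alpha_j\,\mathbb E\,\epsilon_j(\hat h_j)-\mathbb E\min_{\mathcal H_0}\epsilon_\alpha\ \le\ \frac L\eta+\frac{\eta V}4\ \le\ \sqrt{LV}+\frac{3\sqrt2\,L\|\alpha\|_\infty}{\sqrt m}. \tag{9}$$

*Quality of the cover.* Fix $g\in\mathcal H$ and let $D_\alpha=\sum_j\alpha_jD_j$. Apply Lemma 3(b) to the inputs that define $Q$ and the functions $\mathbf 1[h\ne g]$, which equal their own squares. This gives

$$\mathbb E\sup_h\Big(\tfrac12D_\alpha(h\ne g)-Q(h\ne g)\Big)\le4r+\frac{7L\|\alpha\|_\infty}k.$$

Some $g_0\in\mathcal H_0$ has $Q(g_0\ne g)\le r$, and $\epsilon_\alpha(g_0)\le\epsilon_\alpha(g)+D_\alpha(g_0\ne g)$. Hence

$$\mathbb E\min_{\mathcal H_0}\epsilon_\alpha\le\epsilon_\alpha(g)+10r+\frac{14\sqrt3\,L\|\alpha\|_\infty}{\sqrt m}.$$

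Take the infimum over $g$, add (9), and use $3\sqrt2+14\sqrt3<30$. ∎

## C Proof of the Main Theorem

### C.1 Proof of Theorem 3(a)

Write $L=L(r)$. For $K\ge0$ let $n_K=\sum_j\min\{m_j,K\}$. For $K>0$, the capped weights $\alpha_j=\min\{m_j,K\}/n_K$ satisfy

$$V(\alpha)\le\frac1{n_K},\qquad \sum_j\alpha_j^2\le\|\alpha\|_\infty\le\frac K{n_K}. \tag{10}$$

We have $L/r^2\le n_{\rm eff}(r)\le m+n_{1/\zeta^2}+n_m+n_{\sqrt m/r}$. So one of the following four cases holds.

*Case 1: $m\ge L/(4r^2)$.* Minimize the empirical target risk. By (3) and (4), applied to the target alone, the excess risk is at most $8r$.

*Case 2: $n_K\ge L/(4r^2)$ for $K=1/\zeta^2$.* Output $h_\alpha$ for the capped weights. Its expected target risk is $\mathbb E\,\bar\epsilon(h_\alpha)$.

Apply Lemma 3(a) to the domains and the functions $D\mapsto\epsilon_D(h)-\bar\epsilon(h)$, with $B=\zeta$. An $r$-cover of $\mathcal H$ under the input marginal of $\frac12(\sum_j\alpha_jD_j+\mathbb E_\Pi D)$ covers these functions within $2r$. By (10),

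$$\mathbb E\sup_h\big(\bar\epsilon(h)-\epsilon_\alpha(h)\big)\le4r+3\zeta\sqrt{LK/n_K}\le10r.$$

With (3) and (4), the excess risk is at most $18r$.

*Case 3: $n_m\ge L/(8r^2)$.* Keep the first $\min\{m_j,m\}$ examples of each source, and minimize the empirical risk on their union. This rule is $m$-limited on every source. Use Lemma 2 with $\alpha_j=\min\{m_j,m\}/n_m$. By (3) for the truncated samples and (4), the excess risk is at most $2r+3\sqrt{L/n_m}\le11r$.

*Case 4: $n_K\ge L/(4r^2)$ for $K=\sqrt m/r$, and $n_m<L/(8r^2)$.* Here $m\ge1$. Sources with $m_j<m$ contribute at most $n_m$ to $n_K$. After discarding them we still have $n_K\ge L/(8r^2)$.

If $m\ge2$, apply Theorem 2 and Lemma 2 with the capped weights. By (4) and (10), the excess risk is at most

$$10r+\sqrt{\frac L{n_K}}+\frac{30L}{r\,n_K}\le Cr.$$

If $m=1$, we may assume $r<1/16$, since the excess risk never exceeds 1. Then $K=1/r\le n_K/2$. Assign the sources one at a time to whichever of two groups has the smaller total of $\min\{m_j,K\}$. The final totals differ by at most $K$, so each is at least $n_K/4\ge L/(32r^2)$. Theorem 1, with capped weights within each group, gives excess risk at most $Cr$. ∎

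### C.2 A family of environments

Write labels as $\pm1$, and let $x_1,\dots,x_d$ be shattered by $\mathcal H$. Fix an integer $1\le k\le d$ and numbers $\sigma\in[0,1/2]$ and $a\in[0,1]$.

For $s\in\{\pm1\}^d$, the environment $\Pi_s$ draws a uniform $k$-subset $B$ of $\{1,\dots,d\}$ and, independently, independent signs $\xi_i$ with $\mathbb E\xi_i=as_i$. The resulting domain has inputs uniform on $\{x_i:i\in B\}$ and labels with $\mathbb E[y\mid x_i]=\sigma\xi_i$. Every classifier $g$ satisfies

$$\epsilon_D(g)=\frac12-\frac\sigma{2k}\sum_{i\in B}\xi_ig(x_i).$$

So the spread is at most $\sigma$, and

$$\lambda=\frac{1-\sigma a}2,\qquad \inf_{h\in\mathcal H}\epsilon_D(h)=\frac{1-\sigma}2.$$

Draw $s$ uniformly. A lower bound on the average over $s$ holds for at least one $s$. Write $B_j$ and $\xi_{j,i}$ for the variables of domain $j$. Give the learner all the sets $B_j$, and condition on these sets and on all sampled inputs. The hidden signs and labels that belong to different indices $i$ are then independent.

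For $i\in B_0$, the sign $\xi_{0,i}$ is uniform. So the conditional mean of $\xi_{0,i}\hat h(x_i)$ is at most the total variation distance between the laws of all labels at $x_i$ given $\xi_{0,i}=+1$ and given $\xi_{0,i}=-1$. Given $\xi_{0,i}$, the target labels and source labels are independent. This distance is therefore at most the sum of the following two distances.

- *Target labels.* One label contributes KL divergence $\sigma\ln\frac{1+\sigma}{1-\sigma}\le3\sigma^2$, and on average $m/k$ labels fall at $x_i$. By the inequalities of Pinsker and Jensen, the expected distance is at most $T=\sigma\sqrt{3m/(2k)}$.

- *Source labels.* Let $P_i^\pm$ be their laws given $s_i=\pm1$. Their laws given $\xi_{0,i}=\pm1$ are $\frac{1\pm a}2P_i^++\frac{1\mp a}2P_i^-$. The distance is $a\,\mathrm{TV}(P_i^+,P_i^-)$, which is independent of $B_0$.

Let $U=\mathbb E\,\mathrm{TV}(P_i^+,P_i^-)$, which is the same for every $i$. We have shown that every learner satisfies

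$$\mathbb E\,\epsilon_0(\hat h)\ge\frac12-\frac\sigma2(T+aU). \tag{11}$$

### C.3 Proof of Theorem 3(b)

We first bound $U$ when $a\le1/2$. Suppose a source has $\nu$ examples at $x_i$, and let $F_\pm$ be the laws of their labels given $\xi_{j,i}=\pm1$. Put $F=(F_++F_-)/2$ and $\psi=(F_+-F_-)/(F_++F_-)$. Given $s_i=\pm1$, these labels have law $F(1\pm a\psi)$. The KL divergence between the two laws is at most their $\chi^2$ divergence,

$$\sum F\,\frac{4a^2\psi^2}{1-a\psi}\le8a^2\sum F\psi^2.$$

We have $\sum F\psi^2\le1$, and also

$$\sum F\psi^2\le\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2=2-2(1-\sigma^2)^{\nu/2}\le2\nu\sigma^2.$$

For source $j$, $\Pr[\nu>0]\le k/d$ and $\mathbb E\nu=m_j/d$. Its expected divergence is thus at most $(16a^2\sigma^2/d)\min\{m_j,k/\sigma^2\}$. The sources are independent given $s_i$, so the divergences add. The inequalities of Pinsker and Jensen give

$$U^2\le\frac{8a^2\sigma^2}d\sum_j\min\{m_j,k/\sigma^2\}. \tag{12}$$

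Now choose

$$k=\max\{1,\lceil r^2m\rceil\},\qquad \sigma_0=\min\Big\{\zeta,\Big(\frac{r^2k}m\Big)^{1/4}\Big\},\qquad \sigma=\frac{\sigma_0}{80},\qquad a=\frac r{16\sigma_0},$$

with $\sigma_0=\zeta$ if $m=0$. Since $r^2m\le d$, we have $k\le d$. Since $r\le\zeta$ and $k\ge r^2m$, we have $r\le\sigma_0\le\zeta$. Hence $a\le1/16$, the spread is at most $\zeta$, and $a\sigma=r/1280$.

For the target term, $\sigma_0^2\sqrt{m/k}\le r$ gives

$$T\le\frac{\sqrt{3/2}}{80}\cdot\frac r{\sigma_0}\le\frac a4.$$

For the source term, we check that $k/\sigma_0^2\le2M(r)$. If $k=1$, then $1/\sigma_0^2=\max\{\zeta^{-2},\sqrt m/r\}\le M(r)$. If $k\ge2$, then $k\le2r^2m$ and $\sigma_0\ge r$, so $k/\sigma_0^2\le2m$. Thus $k/\sigma^2\le12800M(r)$, and (12) gives

$$U^2\le\frac{8\cdot12800}{1280^2}\cdot\frac{r^2n_{\rm eff}(r)}d\le\frac1{16}.$$

By (11), $\mathbb E\,\epsilon_0(\hat h)-\lambda\ge\sigma a/4=r/5120$. ∎

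The same proof covers sources that are known exactly, with $m_j=\infty$. Revealing $\xi_{j,i}$ for $i\in B_j$ contributes expected divergence at most $8a^2k/d$, so (12) still holds.

### C.4 Proof of Theorem 3(c)

Let $n_{\rm all}=m+\sum_jm_j$ and $t=\max\{1,L(\rho)/d\}$.

*Upper bound.* There is nothing to prove if $t\rho\ge1$, so assume $t\rho<1$. If $\rho=r_*$, put $r=t\rho$. Since $r\,n_{\rm eff}(r)$ is nondecreasing,

$$r^2n_{\rm eff}(r)\ge td\ge L(\rho)\ge L(r),$$

and part (a) applies. Otherwise $\rho=\zeta+\sqrt{d/n_{\rm all}}$. Minimize the empirical risk on all source and target examples together. For the corresponding weights, $\epsilon_0\le\epsilon_\alpha+2\zeta$ on $\mathcal H$. By (3) and (4), the excess risk is at most

$$2\zeta+2\rho+3\sqrt{L(\rho)/n_{\rm all}}\le7t\rho.$$

*Lower bound.* Part (b) gives $\mathcal E\ge c\min\{r_*,\zeta\}$.

Next take $k=d$, $a=1$ and $\sigma=\frac13\min\{1,\sqrt{d/n_{\rm all}}\}$ in Appendix C.2. All domains then coincide, so we may regard all $n_{\rm all}$ examples as target examples. Thus (11) holds with $T\le1/2$ and $U=0$, and the excess risk is at least

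$$\frac\sigma4=\frac1{12}\min\big\{1,\sqrt{d/n_{\rm all}}\big\}. \tag{13}$$

The larger of the two lower bounds is at least $c\rho$. ∎

## D Proof of Theorem 4

We first verify the claim made with (2). For $\zeta=1$ and $m\ge1$, we have $n_{\rm eff}(r)=\min\{m+Nn,\ m+NM(r)\}$ and

$$N\big(m+\sqrt m/r\big)\le m+NM(r)\le N\big(3m+\sqrt m/r\big).$$

The left inequality gives $r_*\le\rho_1$. The right one gives $r_*\ge\min\{\sqrt{d/(6Nm)},\ d/(2N\sqrt m)\}$. Also $r_*\ge\sqrt{d/(m+Nn)}$. Together these give $r_*\ge\rho_1/4$.

*Upper bound.* The case $R=1$ is trivial. If $R=\sqrt{d/m}$, minimize the empirical target risk and use (3) with $r=R$. If $R=\tau+\rho_1$, use Theorem 3(c) with $\zeta=1$. The quantity to be bounded is $\tau(\Pi)$ plus the excess risk. It is at most $\tau+C\rho_1\ln(e/\rho_1)\le CR\ln(e/R)$, because $x\ln(e/x)$ is increasing on $(0,1]$.

*Lower bound.* We use Appendix C.2 four times. In each case $T\le1/2$.

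1. Take $k=d$, $a=0$ and $\sigma=\min\{\tau,\frac13,\frac13\sqrt{d/m}\}$. Then $\tau(\Pi_s)=\sigma/2\le\tau$, and (11) gives the lower bound $\sigma/4$.

2. The environments used for (13) have $\tau(\Pi_s)=0$. They give $c\min\{1,\sqrt{d/(m+Nn)}\}$.

3. If $4N\le d$, take $a=1$, $k=\min\{m,\lfloor d/(4N)\rfloor\}$ and $\sigma=\frac13\sqrt{k/m}$. Then $\tau(\Pi_s)=0$. A given index lies in some source set with probability at most $Nk/d\le1/4$, so $U\le1/4$. Now (11) gives $\sigma/8\ge c\min\{1,\sqrt{d/(Nm)}\}$.

4. If $4N>d$, take $a=1$, $k=1$ and $\sigma=1/(3\sqrt m)$, and put $q=d/(4N)$. Modify $\Pi_s$ so that, with probability $1-q$, it returns a fixed domain whose labels are fair coins. Tell the learner which domains are of that kind. One hypothesis is still optimal for all domains, and $U\le Nq/d=1/4$. On a fair-coin target all classifiers have the same risk. On any other target the argument for (11) applies. The lower bound is $q\sigma/8=d/(96N\sqrt m)$.

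If $\tau\ge\rho_1$, item 1 gives $cR$. Otherwise items 2–4 give $c\min\{1,\rho_1\}\ge cR/2$. ∎

## E Proof of Theorem 5

The class $\mathcal H$ has VC dimension $d$. If $\alpha_0=0$, the minimizer does not depend on the target sample. Apply Theorem 3(b) with $m=0$, $\zeta=1$ and exactly known sources, as allowed by the remark ending Appendix C.3. Then $n_{\rm eff}(r)=N$, so the excess risk is at least $c\min\{1,\sqrt{d/N}\}$ in some environment.

Suppose $\alpha_0>0$. Let $k=\min\{d,m\}$, $\mu=m/k\ge1$ and $b=1/(16\sqrt\mu)$. A domain has inputs uniform on a uniformly random $k$-subset of $\{1,\dots,2Nk\}$, and each label is 1 with probability $(1-b)/2$. Then

$$\epsilon_D(h)=\frac{1-b}2+b\,D(h=1),\qquad \lambda=\frac{1-b}2.$$

Let $W_x$ be the number of target examples $(x,1)$ minus the number of target examples $(x,0)$. Up to an additive constant, the objective is

$$\sum_{x:\,h(x)=1}\Big(-\frac{\alpha_0W_x}m+b\sum_{j\ge1}\alpha_jD_j(x)\Big).$$

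At most $k\le d$ points have a negative coefficient, so every minimizer labels all such points 1. In particular, it labels 1 every target point $x$ that has $W_x>0$ and lies outside all source supports. A given target point lies outside the source supports with probability at least $1/2$, independently of $W_x$.

It remains to bound $\Pr[W_x>0]$. If the labels at $x$ were fair coins, $W_x$ would be symmetric, with $\mathbb EW_x^2=\mu$ and $\mathbb EW_x^4\le\mu+3\mu^2$. By Cauchy–Schwarz we would have

$$\Pr[W_x\ne0]\ge\frac{\mu^2}{\mu+3\mu^2}\ge\frac14,$$

and so $\Pr[W_x>0]\ge1/8$. Restoring the bias at $x$ changes the law of the sample by KL divergence at most $\mu b^2$, hence by total variation less than $1/16$. Thus $\Pr[W_x>0]\ge1/16$.

Each target point is therefore labeled 1 with probability at least $1/32$, and the excess risk is at least

$$\frac b{32}=\frac1{512}\min\big\{1,\sqrt{d/m}\big\}.$$

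In both cases the bound is at least $c\min\{1,\sqrt{d/(N+m)}\}$. ∎
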